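# Multiply Accelerated Value Iteration for Non-Linear Fixed Point Problems: a Sharp Threshold between Convergence and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akian, Gaubert, Qu and Saadi introduced an accelerated value iteration of degree $d\ge2$. It converges at the rate $1-\epsilon^{1/d}$ on affine problems that satisfy a spectral condition, and they asked for its analysis on Markov decision processes. We show that the non-linear problem has a sharp threshold, at the value $1/(2^d-1)$ of the ergodicity coefficient. Up to this value, with discount factor $1-\epsilon$, the scheme converges globally at the full accelerated rate on every Markov decision process and zero-sum stochastic game. Below it, for discount factors depending on states and actions, we determine their admissible range and the worst-case rate as $\epsilon\to0$. Above it, by any margin, convergence is undecidable, even on one fixed process all of whose policies satisfy the spectral condition, with only the rewards as input.

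## 1. Introduction

The value of a discounted Markov decision process (MDP), or of a zero-sum stochastic game, with $n$ states is the fixed point of a sup-norm contraction $T$ of $\mathbb R^n$. If the discount factor is $1-\epsilon$, iterating $T$ reduces the error at the rate $1-\epsilon$. This is slow when $\epsilon$ is small.

Akian, Gaubert, Qu and Saadi [1] proposed to apply $T$ to a fixed linear combination of the last $d$ iterates. Their scheme, $d$A-VI, reduces to Nesterov's extrapolation [15] for $d=2$. When $T$ is affine, they characterized the spectra for which it has the rate $1-\epsilon^{1/d}$. We call the corresponding matrices *accelerable*. They observed a similar speedup on random MDPs with discount factors in $[1-2\epsilon,1-\epsilon]$, and left the non-linear analysis as an open problem, noting that no counterpart of their spectral condition was known.

We show that such a counterpart is provided by the ergodicity coefficient $\tau$, the contraction rate of the transition matrices modulo constant vectors. Its critical value is $1/(2^d-1)$.

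Theorem 3.1 treats a constant discount factor. If $\tau\le1/(2^d-1)$, then $d$A-VI converges from every initial vector at the rate $1-\epsilon^{1/d}$, for one or two players and arbitrary action sets.

Theorem 4.1 allows the discount factors to vary in $[1-(1+b)\epsilon,\,1-(1-a)\epsilon]$, which makes the slow dynamics non-linear. Put
$$\theta=\max\big(a^{1/d},\ b^{1/d}\cos(\pi/d)\big).$$
If $\tau<1/(2^d-1)$, $\theta<1$ and $\epsilon$ is small, the scheme converges globally at a rate $1-\Omega(\epsilon^{1/d})$, with constants independent of the dimension and of the rewards. If $\theta>1$, it can diverge. For MDPs and finite games, the worst asymptotic rate is $1-(1-\theta+o(1))\epsilon^{1/d}$, exactly as for affine problems. This proves convergence, in every degree, on the random model of [1] with sufficiently many successors per state (Corollary 4.5). It also gives multiple acceleration of a fixed power of the operator for every uniformly mixing game (Corollary 4.6).

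Above the threshold, one might expect convergence whenever every policy is accelerable. This is the hypothesis under which [1] analyzes accelerated *policy* iteration. Theorem 5.1 shows that it does not suffice, and that no algorithm can recognize the convergent instances. For every $d\ge2$ and $\tau>1/(2^d-1)$, we construct a fixed MDP, with coefficient at most $\tau$ and with all policies accelerable, on which $d$A-VI simulates a universal machine whose input is written in the rewards.

The scheme of degree $2$ was applied to MDPs by Goyal and Grand-Clément [9]. They proved acceleration for the evaluation of a reversible policy and related the controlled case to a joint spectral radius. Anchoring [11] gives guarantees for all MDPs, but does not improve the order $1/\epsilon$ of the horizon. Treating the constant direction separately is classical [5, 14], and Lee [10] recently used this separation for a heavy-ball version of value iteration. The short proof of Theorem 3.1 rests on the same idea. Our results concern the scheme of [1], and we do not claim that it outperforms methods that correct the constant direction explicitly.

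The condition $b<\sec^d(\pi/d)$ is the secant condition for cyclic feedback systems [2, 19]. We need a two-sided version, which we prove by the method of the off-axis circle criterion [7, 20]. Momentum methods are known to admit cycles on non-linear problems [12]. General piecewise affine systems can simulate Turing machines [6, 18], and finite-horizon value iteration is computationally hard [3]. The difficulty in Theorem 5.1 is to carry out a simulation with a monotone convex contraction, a prescribed extrapolation, and dynamics that are stable under every stationary policy.

Section 2 sets up the scheme. Sections 3 and 4 deal with constant and variable discount factors, respectively. Section 5 proves undecidability.

## 2. Accelerated Value Iteration for non-linear operators

Fix an integer $d\ge2$ and $\epsilon\in(0,1)$. We write
$$\gamma=1-\epsilon,\qquad \sigma=\epsilon^{1/d},\qquad \rho=1-\sigma,\qquad D=2^d-1,\qquad \mu(z)=1-(1-z)^d .$$
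Let $c_j=(-1)^{j-1}\binom dj\rho^j$ for $1\le j\le d$. Then $\sum_jc_jz^j=\mu(\rho z)$, $\sum_jc_j=\gamma$ and $\sum_j|c_j|\le D$. The scheme $d$A-VI, with the parameters of [1, §4.1] and no damping, reads
$$y_k=\gamma^{-1}\sum_{j=1}^dc_j\,x_{k+1-j},\qquad x_{k+1}=T(y_k),\qquad k\ge0, \tag{2.1}$$
where $x_k=x_0$ for $k<0$. The extrapolation weights sum to one, so the scheme commutes with translations.

A matrix $A$ is *accelerable* if
$$\gamma I-\mu(z)A\quad\text{is invertible for all }|z|<1. \tag{2.2}$$
This says that, for $T(x)=g+Ax$, all characteristic roots of (2.1) have modulus at most $\rho$. By [1, §4.1], it is equivalent to $\operatorname{spec}A\subset\Sigma_{\epsilon,d}\cup\{1-\epsilon\}$, where $\Sigma_{\epsilon,d}$ is the region described there.

The operator of a zero-sum stochastic game is
$$T_i(x)=\inf_\alpha\sup_\beta\ \big(g_i^{\alpha\beta}+\gamma_i^{\alpha\beta}P_i^{\alpha\beta}x\big),\qquad 1\le i\le n. \tag{2.3}$$
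Here the rewards $g_i^{\alpha\beta}$ are bounded, the $P_i^{\alpha\beta}$ are probability row vectors, and the discount factors $\gamma_i^{\alpha\beta}$ lie in a compact interval $J\subset(0,1)$. An MDP is the case of a single $\alpha$. A *policy matrix* is a stochastic matrix obtained by choosing one row $P_i^{\alpha\beta}$ for each $i$.

Given a set $\mathcal P$ of stochastic matrices, we say that a map $T$ is *of type* $(\mathcal P,J)$ if, for all $x,y$,
$$T(x)-T(y)=\Gamma P(x-y) \tag{2.4}$$
for some $P\in\mathcal P$ and some diagonal matrix $\Gamma$ with diagonal entries in $J$. Such a map is a sup-norm contraction. We denote its fixed point by $x_*$.

**Lemma 2.1.** *The operator (2.3) is of type $(\mathcal P,J)$, where $\mathcal P$ is the closed convex hull of the policy matrices.*

*Proof.* The number $T_i(x)-T_i(y)$ lies between the infimum and the supremum of $\gamma_i^{\alpha\beta}P_i^{\alpha\beta}(x-y)$ over $(\alpha,\beta)$. The set $J\times\overline{\operatorname{conv}}\{P_i^{\alpha\beta}\}$ is compact and connected, so this number equals $\gamma_iP_i(x-y)$ for some pair $(\gamma_i,P_i)$ in it. Since the rows of a policy matrix are chosen independently, the matrix with rows $P_i$ belongs to $\mathcal P$. ∎

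Let $\mathbf 1=(1,\dots,1)^\top$, and fix a norm with $\|\mathbf 1\|=1$. Put
$$[x]=\min_{t\in\mathbb R}\|x-t\mathbf 1\|,\qquad \tau(P)=\sup_{[x]\le1}[Px],\qquad \tau(\mathcal P)=\sup_{P\in\mathcal P}\tau(P).$$
We call $\tau(\mathcal P)$ the *ergodicity coefficient*. We also let $L$ be the supremum of $\|\Lambda P\|$ over $P\in\mathcal P$ and diagonal matrices $\Lambda$ with entries in $[-1,1]$. Neither quantity changes when $\mathcal P$ is replaced by its closed convex hull.

For the sup-norm, $L=1$ and $\tau(P)$ is Dobrushin's coefficient [17],
$$\tau(P)=\tfrac12\max_{i,i'}\sum_j|P_{ij}-P_{i'j}|.$$
The infimum of $\tau(\mathcal P)$ over all norms is the joint spectral radius of $\mathcal P$ acting on $\mathbb R^n/\mathbb R\mathbf 1$, by [16]. It therefore plays the role of the second eigenvalue.

## 3. Analysis for a constant discount factor

We begin with this case because it shows simply where the threshold comes from.

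**Theorem 3.1.** *Let $\epsilon\in(0,1)$, and let $T$ be of type $(\mathcal P,\{1-\epsilon\})$ with $\tau(\mathcal P)\le1/(2^d-1)$. For every $x_0$, the iterates (2.1) satisfy*
$$\|x_k-x_*\|\le C\,(k+1)^d\,(1-\epsilon^{1/d})^k\,\|x_0-x_*\|,\qquad k\ge0,$$
*where $C$ depends only on $d$ and $L$.*

*Proof.* Translate so that $x_*=0$, and put $\xi_k=\rho^{-k}x_k$. By (2.4), there are $P_k\in\mathcal P$ such that
$$\xi_{k+1}=P_k\eta_k,\qquad \eta_k=\sum_{j=1}^d(-1)^{j-1}\binom dj\xi_{k+1-j}.$$
We have $\|\xi_k\|\le\|x_0\|$ for $k\le0$, and $[\eta_k]\le D\max_j[\xi_{k+1-j}]$. Since $D\tau(\mathcal P)\le1$, induction gives $[\xi_k]\le\|x_0\|$ for all $k$.

The $d$th backward difference of $\xi$ at $k+1$ equals $\xi_{k+1}-\eta_k=(P_k-I)\eta_k$. As $P_k-I$ annihilates $\mathbf 1$, its norm is at most $(L+1)[\eta_k]\le(L+1)D\|x_0\|$. Summing $d$ times gives $\|\xi_k\|\le C(k+1)^d\|x_0\|$. ∎

**Remark 1.** For $0\le\tau\le1$, the symmetric two-state chain with eigenvalues $1$ and $-\tau$ has coefficient $\tau$. Since $\mu(-1)=-D$, its discounted matrix violates (2.2) when $\tau>1/D$. Section 5 shows that excluding all such spectral obstructions does not move the threshold.

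## 4. Analysis for discount factors depending on states and actions

### 4.1. The admissible range

For $a,b\ge0$, let
$$J_{a,b}=[1-(1+b)\epsilon,\ 1-(1-a)\epsilon],\qquad \theta(a,b)=\max\big(a^{1/d},\ b^{1/d}\cos(\pi/d)\big).$$
The condition $\theta(a,b)<1$ means that $a<1$ and $b<\sec^d(\pi/d)$. The bound on $b$ is $+\infty$, $8$, $4$ for $d=2,3,4$, and it decreases to $1$ as $d\to\infty$.

**Theorem 4.1.** *Let $\theta(a,b)<\theta'<1$ and $\tau<1/(2^d-1)$. There are $\epsilon_0,c,C>0$, depending only on $d,a,b,\theta',\tau,L$, such that the following holds for every $\epsilon\le\epsilon_0$, every $T$ of type $(\mathcal P,J_{a,b})$ with $\tau(\mathcal P)\le\tau$, and every $x_0$.*

*(i) For all $k\ge0$,*
$$\|x_k-x_*\|\le C\,\epsilon^{-1+1/d}\,(1-c\,\epsilon^{1/d})^k\,\|x_0-x_*\|.$$

*(ii) If $T$ has one-sided directional derivatives at $x_*$, then*
$$\limsup_{k\to\infty}\|x_k-x_*\|^{1/k}\le1-(1-\theta')\,\epsilon^{1/d}.$$

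The hypothesis of (ii) holds for every MDP, by convexity, and for (2.3) with finite action sets, since $T$ is then piecewise affine. Optimal policies need not be unique.

**Remark 2.** The value $\theta(a,b)$ cannot be improved. Take $n=1$ and $T(x)=(\gamma-\epsilon\lambda)x$, with $\lambda\in\{-a,b\}$. The characteristic roots $\zeta$ of (2.1) satisfy $(1-\rho/\zeta)^d=-\epsilon\lambda/(\gamma-\epsilon\lambda)$. Their moduli are therefore
$$1-(1-\operatorname{Re}\omega)\sigma+O(\sigma^2),\qquad \omega^d=-\lambda .$$
Over the two choices of $\lambda$, the largest value of $\operatorname{Re}\omega$ is $\theta(a,b)$. For $\lambda\ne0$ the roots are distinct and different from $1$, so Lagrange interpolation shows that a constant nonzero initial history excites all of them. Hence the rate in (ii) is sharp to first order, and the scheme diverges for small $\epsilon$ if $\theta(a,b)>1$.

The proof compares (2.1), on the time scale $1/\sigma$, with a scalar differential equation of order $d$. We study that equation first.

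### 4.2. The limit equation

Let $\mathcal F(a,b)$ be the set of functions $f:\mathbb R\to\mathbb R$ with $f(0)=0$ whose difference quotients all lie in $[-a,b]$. We consider $(\partial+1)^du+f(u)=0$. With $U_j=(\partial+1)^{j-1}u$, this becomes
$$U_j'=-U_j+U_{j+1}\quad(1\le j<d),\qquad U_d'=-U_d-f(U_1). \tag{4.1}$$
Let $\varphi_s$ be the flow of (4.1), and let $|\cdot|$ be the Euclidean norm on $\mathbb R^d$.

**Proposition 4.2.** *If $\theta(a,b)<1$, there are $C_0,\nu>0$ such that*
$$|\varphi_s(U)|\le C_0e^{-\nu s}|U|\qquad\text{for all } f\in\mathcal F(a,b),\ U\in\mathbb R^d,\ s\ge0. \tag{4.2}$$
*For positively homogeneous $f\in\mathcal F(a,b)$, one can take any $\nu\in(0,1-\theta(a,b))$, with $C_0$ depending only on $d,a,b,\nu$.*

We use the following fact: the spiral $(1+i\omega)^d$, $\omega\ge0$, stays outside an open disk whose boundary passes through its first two intersections with the real axis.

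**Lemma 4.3.** *Let $K=\sec^d(\pi/d)$ if $d\ge3$, and let $K>0$ be arbitrary if $d=2$. There is $\kappa\in\mathbb R$ such that, with $Z=(1+i\omega)^d$,*
$$E(\omega):=|Z|^2+(K-1)\operatorname{Re}Z+\kappa\operatorname{Im}Z-K\ \ge\ 0\qquad\text{for all }\omega\ge0 .$$

*Proof.* For $d=2$ we have $E(\omega)=\omega^4+(3-K)\omega^2+2\kappa\omega$, and any large $\kappa$ works.

Let $d\ge3$. Write $\omega=\tan(s/d)$ with $0\le s<d\pi/2$. Then $Z=m(s)e^{is}$, where $m(s)=\sec^d(s/d)$, and $E/m$ equals
$$G(s)=m(s)-K/m(s)+(K-1)\cos s+\kappa\sin s .$$
We have $G(0)=G(\pi)=0$. Choose $\kappa$ so that $G'(\pi)=0$. Using $m'=m\tan(s/d)$, we find
$$\Psi:=G''+G=\Big(1+\frac1d\Big)\sec^{d+2}\frac sd-K\Big(1-\frac1d\Big)\cos^{d-2}\frac sd ,$$
which is strictly increasing. Moreover, $G(s)=\int_\pi^s\sin(s-r)\Psi(r)\,dr$.

The equality $G(0)=0$ gives $\int_0^\pi\Psi(r)\sin r\,dr=0$. Thus $\Psi$ changes sign at some $r_0\in(0,\pi)$. For $0<s<\pi$, the function $h(r)=(\cos s-\sin s\cot r)^+$ is nondecreasing on $(0,\pi)$, and
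$$G(s)=\int_0^\pi h(r)\Psi(r)\sin r\,dr=\int_0^\pi\big(h(r)-h(r_0)\big)\Psi(r)\sin r\,dr\ge0 .$$
For $s\ge\pi$, integration by parts gives
$$G(s)=\big(1-\cos(s-\pi)\big)\Psi(\pi)+\int_\pi^s\big(1-\cos(s-r)\big)\Psi'(r)\,dr\ge0 .\qquad∎$$

*Proof of Proposition 4.2.* Take $K>b$ and $\kappa$ as in Lemma 4.3, and put $\delta=(1-a)(K-b)>0$. The constants below are uniform over $f\in\mathcal F(a,b)$.

*Step 1: an estimate on the line.* Let $u$ be a real function in the Sobolev space $H^{d+1}(\mathbb R)$. Put $v=f(u)$ and $h=(\partial+1)^du+v$. We claim that
$$\|u\|_{H^d}\le C\|h\|_{H^1}. \tag{4.3}$$
The increments $\Delta u=u(s)-u(s')$ and $\Delta v=v(s)-v(s')$ satisfy
$$(\Delta v+\Delta u)(K\Delta u-\Delta v)\ge\delta(\Delta u)^2 .$$
Divide by $(s-s')^2$ and integrate over $\mathbb R^2$. By Plancherel's theorem, $\iint\Delta u\,\Delta v\,(s-s')^{-2}$ is a fixed positive multiple of $\int_0^\infty\omega\operatorname{Re}(\hat v\bar{\hat u})\,d\omega$, and likewise for the squares. Also, $\int f(u)u'=0$ gives $\int_0^\infty\omega\operatorname{Im}(\hat v\bar{\hat u})\,d\omega=0$. Therefore
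$$\int_0^\infty\omega\Big(K|\hat u|^2+(K-1)\operatorname{Re}(\hat v\bar{\hat u})+\kappa\operatorname{Im}(\hat v\bar{\hat u})-|\hat v|^2\Big)d\omega\ \ge\ \delta\int_0^\infty\omega|\hat u|^2d\omega .$$
Since $\hat v=\hat h-Z\hat u$ and $|Z|\ge1$, the expression in parentheses is at most $-E|\hat u|^2+C|Z\hat u||\hat h|$. We have $E\ge0$ and $E\sim|Z|^2$ at infinity, so $E+\delta\ge c|Z|^2$. The Cauchy–Schwarz inequality now yields
$$\int_0^\infty\omega|Z\hat u|^2d\omega\le C\int_0^\infty\omega|\hat h|^2d\omega\le C\|h\|_{H^1}^2 .$$
This bounds $\|u^{(j)}\|_{L^2}$ for $1\le j\le d$, because $\omega^{2j}\le\omega|Z|^2$. Finally,
$$(1-a)|u|\le|u+f(u)|\le|h|+C\sum_{j=1}^d|u^{(j)}|,$$
which proves (4.3).

*Step 2: decaying solutions decay uniformly.* Let $U$ be a solution of (4.1) that tends to $0$ at some exponential rate. Extend it backward to $[-1,0]$. Let $\chi$ be a fixed smooth function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and apply (4.3) to $u=\chi U_1$. The function $h$ vanishes outside $[-1,0]$ and has Lipschitz constant at most $C|U(0)|$. Hence $\int_0^\infty|U|^2\le C|U(0)|^2$.

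By time invariance, $\mathcal E(s)=\int_s^\infty|U|^2$ satisfies $\mathcal E\le-C\mathcal E'$. Since $|U'|\le C|U|$, we also have $|U(s)|^2\le C\mathcal E(s)$. So this solution satisfies (4.2), with constants $C_0,\nu$ depending only on $d,a,b$.

*Step 3: all solutions decay.* The functions $\lambda f$, $0\le\lambda\le1$, belong to $\mathcal F(a,b)$. For $\lambda=0$ all solutions decay exponentially, so (4.2) holds. Choose $S$ with $C_0e^{-\nu S}\le1/4$. By Gronwall's lemma, the time-$S$ flows of $\lambda f$ and $\lambda'f$ differ at $U$ by at most $C|\lambda-\lambda'||U|$.

Suppose that (4.2) holds for $\lambda f$ and that $C|\lambda-\lambda'|\le1/4$. The time-$S$ flow of $\lambda'f$ then divides norms by at least $2$. Its solutions decay exponentially, and Step 2 gives (4.2) for $\lambda'f$ with the same constants. Finitely many such steps reach $\lambda=1$.

*Step 4: the homogeneous case.* Let $\vartheta=1-\nu>\theta(a,b)$. If $f$ is positively homogeneous, the functions
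$$\vartheta^{1-j}e^{\nu s/\vartheta}\,U_j(s/\vartheta),\qquad 1\le j\le d,$$
solve (4.1) with $f$ replaced by $\vartheta^{-d}f$. Since $\theta(\vartheta^{-d}a,\vartheta^{-d}b)<1$, they are bounded by $C|U(0)|$, by the first part. ∎

### 4.3. Proof of Theorem 4.1

We assume that $x_*=0$ and that $\epsilon$ is small. Constants depend only on the quantities listed in the theorem.

Choose a linear form $\ell$ of norm one with $\ell(\mathbf 1)=1$, and put $\Pi x=x-\ell(x)\mathbf 1$. Then $[\Pi x]=[x]$, and $[x]\le\|x\|\le2[x]$ on $\ker\ell$. The matrices in (2.4) have the form $M=\gamma P-\epsilon\Lambda P$, with $\Lambda$ diagonal with entries in $[-a,b]$. Thus
$$[Mv]\le\gamma\tau[v]+C\epsilon\|v\|,\qquad\|Mv\|\le C\|v\|. \tag{4.4}$$

**Lemma 4.4.** *There are maps $w:\mathbb R\to\ker\ell$ and $f\in\mathcal F(a+C\epsilon,b+C\epsilon)$ such that $w(0)=0$, $w$ is $C\epsilon$-Lipschitz, and*
$$T(t\mathbf 1+w(t))=\gamma\,(t\mathbf 1+w(t))-\epsilon f(t)\mathbf 1,\qquad t\in\mathbb R. \tag{4.5}$$
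*If $T$ has one-sided directional derivatives at $0$, then $f$ has one-sided derivatives at $0$.*

*Proof.* By (4.4), the map $w\mapsto\gamma^{-1}\Pi T(t\mathbf 1+w)$ is a contraction of $(\ker\ell,[\cdot])$, of rate $\tau+C\epsilon\le1/2$. It is $C\epsilon$-Lipschitz in $t$. Let $w(t)$ be its fixed point. Then $w$ has the stated properties, and (4.5) defines a function $f$ with $f(0)=0$.

Subtract the equations (4.5) at $t$ and $t'$. With $v=(t-t')\mathbf 1+w(t)-w(t')$, we obtain
$$\gamma Pv-\epsilon\Lambda Pv=\gamma v-\epsilon\big(f(t)-f(t')\big)\mathbf 1 .$$
Multiplying by an invariant probability vector $\mathsf p$ of $P$ gives
$$f(t)-f(t')=(t-t')\,\mathsf p\Lambda\mathbf 1+\mathsf p\Lambda P\big(w(t)-w(t')\big).$$
Here $\mathsf p\Lambda\mathbf 1\in[-a,b]$. For any vector $u$, we have $[P^ku]\le\tau^k\|u\|$ and $\|P^{k+1}u-P^ku\|\le(L+1)\tau^k\|u\|$. So $P^ku$ converges to $(\mathsf pu)\mathbf 1$, and $|\mathsf pu|\le C\|u\|$. The last term above is therefore at most $C\epsilon|t-t'|$ in modulus.

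For the final assertion, the maps $T_h(x)=T(hx)/h$ converge pointwise as $h\downarrow0$. The vector $w(ht)/h$ is the fixed point of the $1/2$-contraction $w\mapsto\gamma^{-1}\Pi T_h(t\mathbf 1+w)$, so it converges. Since the $T_h$ are uniformly Lipschitz, (4.5) shows that $f(ht)/h$ converges too. ∎

*Proof of Theorem 4.1.* *Step 1: slow and fast variables.* Write
$$y_k=t_k\mathbf 1+w(t_k)+r_k,\qquad t_k=\ell(y_k),\qquad r_k\in\ker\ell .$$
By (2.4) and (4.5),
$$T(y_k)=\big(\gamma t_k-\epsilon f(t_k)\big)\mathbf 1+\gamma w(t_k)+M_kr_k,$$
where $M_k$ satisfies (4.4). For $k\ge0$, the scheme gives $\gamma y_{k+d}=\sum_{i=0}^{d-1}c_{d-i}T(y_{k+i})$. Applying $\ell$ and $\Pi$, we get
$$t_{k+d}-\sum_{i<d}c_{d-i}t_{k+i}=\gamma^{-1}\sum_{i<d}c_{d-i}\big(-\epsilon f(t_{k+i})+\ell(M_{k+i}r_{k+i})\big), \tag{4.6}$$
$$r_{k+d}=\gamma^{-1}\sum_{i<d}c_{d-i}\Pi M_{k+i}r_{k+i}+\sum_{i<d}c_{d-i}w(t_{k+i})-w(t_{k+d}). \tag{4.7}$$

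Define $u_k^1=t_k$ and $u_k^{j+1}=(u_{k+1}^j-\rho u_k^j)/\sigma$. Then
$$u^j_{k+1}=u^j_k+\sigma(-u^j_k+u_k^{j+1}),\qquad t_{k+i}=\sum_{l=0}^i\binom il\rho^{i-l}\sigma^lu_k^{l+1}, \tag{4.8}$$
and the left side of (4.6) equals $\epsilon u_k^{d+1}$. Fix $q\in(0,1)$ with $q^d>D\tau$, and put
$$X_k=(u_k^1,\dots,u_k^d),\qquad R_k=\sigma^{1-d}\max_{0\le i<d}q^{-i}[r_{k+i}].$$

*Step 2: comparison with the flow.* By (4.8), $|t_{k+i}-t_k|\le C\sigma|X_k|$ for $i<d$. Since $\sum_jc_j=\gamma$, equation (4.6) gives
$$\sigma\,|u_k^{d+1}+f(u_k^1)|\le C(\sigma^2|X_k|+R_k). \tag{4.9}$$
Up to this error, $X_{k+1}$ is obtained from $X_k$ by an Euler step of length $\sigma$ for (4.1). The vector field is Lipschitz and vanishes at $0$, so
$$|X_{k+1}-\varphi_\sigma(X_k)|\le C(\sigma^2|X_k|+R_k). \tag{4.10}$$

Equations (4.8) and (4.9) also give $|t_{k+d}-t_k|\le C\sigma|X_k|+C\sigma^{d-1}R_k$. In (4.7), compare each $w(t_{k+i})$ with $w(t_k)$, and use $\sum_jc_j-1=-\epsilon$. Together with (4.4), this yields
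$$[r_{k+d}]\le(D\tau+C\epsilon)\,\sigma^{d-1}R_k+C\epsilon\sigma|X_k| .$$
For small $\epsilon$ we have $D\tau+C\epsilon\le q^d$, and hence
$$R_{k+1}\le qR_k+C\sigma^2|X_k|. \tag{4.11}$$

*Step 3: a Lyapunov function.* Suppose that the flow satisfies (4.2), and that (4.10) and (4.11) hold for $k\ge k_0$. Let $0<\nu''<\nu'<\nu$ and
$$V(U)=\sup_{s\ge0}e^{\nu's}|\varphi_s(U)| .$$
Then $|U|\le V(U)\le C_0|U|$ and $V(\varphi_\sigma(U))\le e^{-\nu'\sigma}V(U)$. The supremum can be restricted to $s\le(\log C_0)/(\nu-\nu')$, so $V$ is Lipschitz by Gronwall's lemma. Thus
$$V(X_{k+1})\le e^{-\nu'\sigma}V(X_k)+C_1(\sigma^2|X_k|+R_k).$$
Put $H_k=V(X_k)+\frac{2C_1}{1-q}R_k$. For small $\sigma$ we have $(1+q)/2\le e^{-\nu'\sigma}$, and (4.11) gives
$$H_{k+1}\le(e^{-\nu'\sigma}+C\sigma^2)H_k\le(1-\nu''\sigma)H_k,\qquad k\ge k_0. \tag{4.12}$$
Moreover, $\|x_{k+1}\|\le C\|y_k\|\le CH_k$.

*Step 4: conclusion.* Fix $a'>a$ and $b'>b$ with $\theta(a',b')<\theta'$. For small $\epsilon$, Lemma 4.4 gives $f\in\mathcal F(a',b')$. By Proposition 4.2, (4.12) holds with $k_0=0$. Since $\|y_i\|\le C\|x_0\|$ for $i<d$, we have $H_0\le C\sigma^{1-d}\|x_0\|$. This proves (i).

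Under the hypothesis of (ii), the limit $f_0(t)=\lim_{h\downarrow0}f(ht)/h$ exists, is positively homogeneous, and belongs to $\mathcal F(a',b')$. By (i), $t_k\to0$. So $|f(t_k)-f_0(t_k)|\le\sigma|t_k|$ for $k$ beyond some $k_0$. From then on, (4.9) and (4.10) hold for $f_0$ and its flow, with constants of the same kind. For that flow, Proposition 4.2 allows $\nu>1-\theta'$. Taking $\nu''=1-\theta'$ in (4.12) proves (ii). ∎

### 4.4. Application to random and to mixing Markov Decision Processes

The random model of [1, §5.1] has $n$ states and $m$ actions per state. Its transition probabilities are $P^\beta_{ij}=Y^\beta_{ij}/\sum_lY^\beta_{il}$, where the $Y^\beta_{ij}$ are independent Bernoulli variables of mean $p$.

**Corollary 4.5.** *Let $d\ge2$ and $\cos(\pi/d)<\theta'<1$. There are $C_d,\epsilon_0>0$ such that, if $np\ge C_d(m+\log n)$, the following holds with probability tending to $1$ as $n\to\infty$. For all $\epsilon\le\epsilon_0$, all rewards, all discount factors in $[1-2\epsilon,1-\epsilon]$ and all initial vectors, $d$A-VI converges with asymptotic rate at most $1-(1-\theta')\epsilon^{1/d}$.*

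*Proof.* Use the norm $\|x\|^2=n^{-1}\sum_ix_i^2$. By Chernoff's bound, all the sums $\sum_lY^\beta_{il}$ exceed $np/2$, except with probability at most $mne^{-np/8}$.

An $mn\times n$ matrix with independent centered entries, bounded by $1$ and of variance at most $p$, has spectral norm at most $C(\sqrt{mnp}+\sqrt{\log(mn)})$ with probability tending to $1$, where $C$ is absolute [4]. Apply this to the matrix $\bar Y$ with entries $Y^\beta_{ij}-p$.

If $v\perp\mathbf 1$ and $P$ is a policy matrix, the coordinates of $Pv$ are distinct coordinates of $\bar Yv$, each divided by at least $np/2$. Hence, for large $C_d$,
$$\|Pv\|\le C\sqrt{m/(np)}\,\|v\|\le2^{-d}\|v\|,$$
simultaneously for all policies. Thus $\tau(\mathcal P)\le2^{-d}$ and $L\le2$. Apply Theorem 4.1 with $a=0$ and $b=1$. ∎

By Remark 2, the interval $[1-2\epsilon,1-\epsilon]$ is the largest one of the form $J_{0,b}$ that works for every $d$.

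**Corollary 4.6.** *Consider a game (2.3) with discount factors in $[1-\delta,1-\delta/R]$, where $R\ge1$. Suppose that every product of $t$ policy matrices has Dobrushin coefficient at most $1/2$. Put $m=(d+1)t$ and $\epsilon=m\delta$. If $\epsilon$ is small enough, $d$A-VI applied to $T^m$ reduces the sup-norm error by a factor $\eta\in(0,1)$ within*
$$O\Big(t^{1-1/d}\,\delta^{-1/d}\log\frac1{\epsilon\eta}\Big)$$
*evaluations of $T$. All constants depend only on $d$ and $R$.*

*Proof.* We have $T^m(x)-T^m(y)=M(x-y)$, with $M=\Gamma_1P_1\cdots\Gamma_mP_m$. The row sums of $M$ lie in $[1-\epsilon,1-\epsilon/(2R)]$, and $0\le M\le Q:=P_1\cdots P_m$. By convexity and submultiplicativity, $\tau(Q)\le2^{-d-1}$.

Normalizing the rows of $M$ gives a stochastic matrix whose rows are within $2\epsilon$ of those of $Q$ in $\ell^1$. Its coefficient is at most $2^{-d-1}+2\epsilon\le2^{-d}$. Apply Theorem 4.1(i) with $a=1-1/(2R)$ and $b=0$. ∎

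**Remark 3.** After replacing $T$ by $(I+T)/2$, the mixing hypothesis holds for every finite game whose policy matrices each have a single recurrent class, with $t$ independent of $\delta\le1/2$. This is a classical argument [8]. The new policy matrices have positive diagonals, so the supports of two rows of a product can only grow as factors are added. While the supports are disjoint, one of them grows strictly, since otherwise the next policy would have two disjoint closed sets. They therefore meet within $n$ steps, and the nonzero entries are bounded below independently of $\delta$.

## 5. Undecidability above the threshold

**Theorem 5.1.** *Let $d\ge2$, $\tau>1/(2^d-1)$ and $\epsilon_0>0$. There are $\epsilon<\epsilon_0$, with $\epsilon^{1/d}$ rational, and a finite MDP with rational transition probabilities, at most two actions per state and constant discount factor $\gamma=1-\epsilon$, such that:*

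*(i) every policy matrix has Dobrushin coefficient at most $\tau$;*

*(ii) $\gamma P$ is accelerable for the transition matrix $P$ of every stationary policy, pure or randomized;*

*(iii) no algorithm decides, given rational rewards, whether $d$A-VI started from $x_0=0$ converges.*

The construction transmits data as isolated pulses around a ring, through two kinds of linear filters. One amplifies the frequency $\pi$, and the other annihilates it. Under a stationary policy the filters are composed, and their product is small, which gives (ii). In the non-linear iteration, a choice between stopping and continuing is made between them. This choice turns the output of each filter back into a single pulse, so the cancellation does not take place.

### 5.1. Counter machines

The next lemma is a variant of standard simulations by piecewise linear maps [6, 18]. Positive parts of vectors are taken entrywise.

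**Lemma 5.2.** *There are a rational $m\times m$ matrix $W$ and a computable family of rational initial vectors $s(0)$ such that the sequences $s(t+1)=(Ws(t))^+$ have the following properties. They stay in $[0,1]^m$. At each time, either $s_1(t)=1$ or $s(t)=0$. Whether $s(t)=0$ for some $t$ is undecidable.*

*Proof.* There is a fixed two-counter machine whose halting, given the initial counter values, is undecidable [13]. Each instruction halts, increments a counter, or tests a counter. A test branches according to whether the counter is zero, and decrements it if it is not.

Give each instruction a triple of coordinates $(e,u,v)$. The triple equals $(1,2^{-n_1},2^{-n_2})$ when the instruction is current and the counters are $n_1,n_2$. Otherwise it equals $0$. A non-halting instruction acting on the first counter is executed in three steps, using further coordinates of its own.

1. The triple is copied, and $z=(2u-e)^+$ is computed. Thus $z=1$ if the instruction is current and $n_1=0$, and $z=0$ otherwise.
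2. One triple is formed for each outgoing branch. It is $(e,u/2,v)$ for an increment. For a test, it is $(z,\,z,\,v+z-e)^+$ on the zero branch and $(e-z,\,2u-2z,\,v-z)^+$ on the other.
3. The triple of each instruction becomes the sum of the triples of the branches leading to it.

The second counter is treated symmetrically. Each coordinate is updated as the positive part of a rational linear form. While the machine runs, exactly one triple is nonzero, and its first entry is $1$. After it halts, all these coordinates vanish.

Finally, add a coordinate $s_1$, initially $1$, updated as the sum of the first entries of all triples. No coordinate depends on $s_1$. ∎

### 5.2. The filters

We may assume that $\tau$ is rational and smaller than $1$. Fix $M=4d+16$, and let $N$ be a large integer. Positive constants $c,C$ may depend on $d,\tau,W$, but not on $N$.

For a polynomial $Q$, let $Q[k]$ be the coefficient of $z^k$ in $Q(\mu(\rho z))$. This is the impulse response of $Q(\mathsf S)$, where
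$$(\mathsf Sx)_k=\sum_{j=1}^dc_jx_{k-j}.$$
Put
$$A(\zeta)=\zeta^N,\qquad B_+(\zeta)=\zeta^{2M}(\zeta+D)^M,\qquad I[k]=\sum_{j\ge k}c_j\quad(k\ge1).$$
We say that a sequence has an *$\eta$-peak* at $k^*$ if its value there is positive and every other value is at most $1-\eta$ times this one.

**Lemma 5.3.** *Let $\eta=N^{-d-2}$. For large $N$, there is a rational $\rho\in[e^{-2/N},e^{-1/N}]$ such that $A[\cdot]$, $B_+[\cdot]$ and $I[\cdot]$ have $\eta$-peaks, at some indices $k_A,k_B,k_I$. Moreover, $k_A\ge N$, $2M\le k_B\le3dM$, and, with $B_-(\zeta)=\zeta^{k_B-1}(\zeta+D)^M$,*
$$A[k_A]\ge cD^N/N,\qquad B_+[k_B]\ge c,\qquad B_-[k_B]\le-c .$$

*Proof.* The positive terms of the first two sequences have the form $h_k\rho^k$, with positive integers $h_k$ independent of $\rho$. Two terms of the same sequence have a ratio in $[1-\eta,(1-\eta)^{-1}]$ only when $\log\rho$ lies in an interval of length at most $4\eta$. There are $O(N^2)$ pairs, and $N^2\eta=o(1/N)$. So some rational $\rho$ in the stated range avoids all these intervals, and the two peaks exist.

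For $1\le k<k'\le d+1$, the difference $I[k]-I[k']$ is a nonzero polynomial in $\rho$ of degree at most $d$. For large $N$, its modulus is at least $c(1-\rho)^d\ge cN^{-d}$. Since $I[1]=\gamma>0$, $|I[k]|\le D$, and $I[k]=0$ for $k>d$, the third peak exists.

The bounds on $k_A$ and $k_B$ follow from the supports of the sequences. We have $\mu(1)=1$ and $\mu(-1)=-D$, so the positive coefficients of $\mu^N$ sum to at least $D^N/2$. There are at most $dN$ of them, and $\rho^{dN}\ge e^{-2d}$. This gives the bound on $A[k_A]$. The bound on $B_+[k_B]$ follows from integrality.

Finally, $\mu(z)=dz-\binom d2z^2+\cdots$. With $l=k_B-1\ge2M-1$, the coefficient of $z^{l+1}$ in $\mu^l(\mu+D)^M$ is
$$D^{M-1}d^{\,l}\Big(Md-\frac{l\,D\,(d-1)}2\Big).$$
Since $D\ge3$ and $d-1\ge d/2$, this is a negative integer. ∎

**Lemma 5.4.** *For $|z|\le1$, we have $|\mu(z)/D|^N\,|\mu(z)+D|^M\le CN^{-M/2}$.*

*Proof.* By the maximum principle, we may take $z=-e^{i\omega}$ with $|\omega|\le\pi$. Then $-\mu(z)/D=\sum_{j=1}^d\binom djD^{-1}e^{ij\omega}$ is a convex combination in which both $e^{i\omega}$ and $e^{2i\omega}$ have positive weight. Its modulus is therefore at most $e^{-c\omega^2}$. Also $|\mu(z)+D|\le C|\omega|$. It remains to note that $|\omega|^Me^{-cN\omega^2}\le CN^{-M/2}$. ∎

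### 5.3. Proof of Theorem 5.1

Take $\rho$ from Lemma 5.3, and put $\epsilon=(1-\rho)^d$. Then $\epsilon<\epsilon_0$ for large $N$. Let
$$\Theta=N/\eta=N^{d+3},\qquad \kappa=1/(N\Theta).$$
Set $F_{ij}=W_{ij}B_+/B_+[k_B]$ if $W_{ij}\ge0$, and $F_{ij}=W_{ij}B_-/B_-[k_B]$ otherwise. These polynomials have nonnegative coefficients, and
$$F_{ij}[k_B]=W_{ij},\qquad\sum_j|F_{ij}[k]|\le C\quad\text{for all }k .$$
With $\delta_{ij}$ the Kronecker symbol, define two $m\times m$ matrices of polynomials by
$$\mathbf B_{ij}=\kappa\Big(F_{ij}+\delta_{j1}\Theta\frac{B_+}{B_+[k_B]}\Big),\qquad \mathbf A_{ij}=\frac{\delta_{ij}+\delta_{j1}\Theta}{\kappa}\cdot\frac{A}{A[k_A]} .$$
Their entries have nonnegative rational coefficients, no constant term, and degree at most $N$.

*Step 1: the process.* There is an absorbing state $\dagger$ with reward $0$. All transition probability not assigned below goes to $\dagger$. The other states are as follows.

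- *Starters* $\mathsf o_i$, for $1\le i\le m$. Each has one action, with reward $0$, leading to $\dagger$.
- *Gates* $\mathsf a_{h,i}$ and $\mathsf b_{h,i}$, for $h\in\mathbb Z/d\mathbb Z$ and $1\le i\le m$. Each has an action *stop*, with reward $0$, leading to $\dagger$, and an action *continue*.
- For each gate $\mathsf g$, *delay states* $\mathsf g^{(1)},\dots,\mathsf g^{(N-1)}$. We put $\mathsf g^{(0)}=\mathsf g$. For $l\ge1$, the only action at $\mathsf g^{(l)}$ has reward $0$ and leads to $\mathsf g^{(l-1)}$ with probability $\tau$.

Continuing at $\mathsf b_{h,i}$ has reward $-\kappa\Theta$. For each monomial $\lambda\zeta^{l+1}$ of $\mathbf B_{ij}$, it leads to $\mathsf a_{h,j}^{(l)}$ with probability $\lambda\tau^{-l}$.

Continuing at $\mathsf a_{h,i}$ has reward $-\Theta$. For each monomial $\lambda\zeta^{l+1}$ of $\mathbf A_{ij}$, it leads to $\mathsf b_{h-1,j}^{(l)}$ with probability $\lambda\tau^{-l}$. If $h=0$, it also leads to $\mathsf o_i$ with probability $\tau/2$.

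The assigned probabilities sum to at most $C\kappa\Theta=C/N$ at $\mathsf b_{h,i}$. At $\mathsf a_{h,i}$, they sum to at most
$$\tau/2+C\kappa^{-1}\Theta N(\tau D)^{-N}.$$
Because $\tau D>1$, both bounds are below $\tau$ for large $N$. The process is thus well defined, and every action leads to $\dagger$ with probability at least $1-\tau$. This proves (i).

*Step 2: the policies.* Let $P$ be the matrix of a stationary policy. Let $\zeta=\mu(z)$ with $|z|<1$, and suppose that $v=\zeta Pv$. By (2.2), we must show that $v=0$.

Since $\zeta\ne1$, we have $v(\dagger)=0$. Then $v(\mathsf o_i)=0$ and $v(\mathsf g^{(l)})=(\tau\zeta)^lv(\mathsf g)$. The probability of continuing at each gate lies in $[0,1]$, so
$$\|v(\mathsf b_{h,\cdot})\|_\infty\le\|\mathbf B(\zeta)\|_\infty\|v(\mathsf a_{h,\cdot})\|_\infty,\qquad\|v(\mathsf a_{h+1,\cdot})\|_\infty\le\|\mathbf A(\zeta)\|_\infty\|v(\mathsf b_{h,\cdot})\|_\infty .$$
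Both $B_+$ and $B_-$ contain the factor $(\zeta+D)^M$. Lemmas 5.3 and 5.4 therefore give
$$\|\mathbf A(\zeta)\|_\infty\|\mathbf B(\zeta)\|_\infty\le C\Theta^2N\,|\zeta/D|^N|\zeta+D|^M\le CN^{2d+7-M/2}=C/N<1 .$$
Going around the ring shows that $v=0$. This proves (ii).

*Step 3: the iterates.* With the above rewards, $T(0)=0$, so $x_*=0$. Given $s(0)$ from Lemma 5.2, let $x_0$ vanish except at the starters, where
$$x_0(\mathsf o_i)=\frac{2\,(\Theta+s_i(0))}{\tau\,I[k_I]} .$$
In (2.1), $\gamma y_{k-1}=(\mathsf Sx)_k$. Hence $x(\dagger)$ is identically zero, $x_k(\mathsf o_i)=0$ for $k\ge1$, and $x(\mathsf g^{(l)})=(\tau\mathsf S)^lx(\mathsf g)$. For $k\ge1$, we have $(\mathsf Sx(\mathsf o_i))_k=I[k]\,x_0(\mathsf o_i)$, and the gates obey
$$x_k(\mathsf b_{h,i})=\Big(\sum_j\big(\mathbf B_{ij}(\mathsf S)\,x(\mathsf a_{h,j})\big)_k-\kappa\Theta\Big)^+, \tag{5.1}$$
$$x_k(\mathsf a_{h,i})=\Big(\sum_j\big(\mathbf A_{ij}(\mathsf S)\,x(\mathsf b_{h-1,j})\big)_k+\delta_{h0}\,(\Theta+s_i(0))\frac{I[k]}{I[k_I]}-\Theta\Big)^+. \tag{5.2}$$

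Put $k_t=k_I+t(k_A+k_B)$. We claim that
$$x_{k_t}(\mathsf a_{t,i})=s_i(t),\qquad x_{k_t+k_B}(\mathsf b_{t,i})=\kappa\,s_i(t+1),\qquad t\ge0, \tag{5.3}$$
where the first index of a gate is read modulo $d$, and that all other values at the gates are zero. The right sides of (5.1) and (5.2) involve only earlier times. It is therefore enough to check that the sequences so described solve these equations.

Successive pulses in the same layer are $d(k_A+k_B)>dN$ steps apart, and all impulse responses are supported in $[1,dN]$. So at most one pulse time contributes to each right side. The starter term vanishes for $k>d$, before any response of $\mathbf A$ arrives. When nothing contributes, the right side is zero. This includes the case of a pulse with $s(t)=0$.

Consider now pulses $s(t)\ne0$ at time $k_t$, so that $s_1(t)=1$. At time $k_t+k$, the expression in parentheses in (5.1) is
$$\kappa\Big(\sum_jF_{ij}[k]\,s_j(t)+\Theta\Big(\frac{B_+[k]}{B_+[k_B]}-1\Big)\Big).$$
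For $k=k_B$ it equals $\kappa(Ws(t))_i$. For every other $k$ it is at most $\kappa(C-\Theta\eta)=\kappa(C-N)<0$.

Likewise, $k$ steps after pulses $\kappa s(t+1)\ne0$, the expression in parentheses in (5.2) is
$$\big(\Theta+s_i(t+1)\big)\frac{A[k]}{A[k_A]}-\Theta .$$
For $k=k_A$ it equals $s_i(t+1)$. Otherwise it is at most $(\Theta+1)(1-\eta)-\Theta<0$. The same computation for the starter term produces the pulses $s(0)$ at time $k_I$. This proves (5.3).

*Step 4: conclusion.* If $s(t)=0$ for some $t$, then $x_k=0=x_*$ for all large $k$. Otherwise, $x_k(\mathsf a_{0,1})$ takes each of the values $0$ and $1$ infinitely often. Thus the iterates converge if and only if the machine halts.

Finally, replace $T$ by $x\mapsto T(x+x_0)-x_0$. This changes only the rewards, by rational amounts computable from $s(0)$. The iterates of the new operator started from $0$ are $x_k-x_0$. The integer $N$, the discount factor and the transition probabilities do not depend on $s(0)$. This proves (iii). ∎

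**Remark 4.** On the convergent instances of this process, no computable function of the rewards bounds the last index $k$ with $\|x_k-x_*\|_\infty\ge1$. Indeed, by (5.3), such a bound would bound the running time of the machine. In contrast, Theorem 3.1 bounds the whole transient in terms of $d$, $\epsilon$ and the initial error when the Dobrushin coefficient is at most $1/(2^d-1)$.

## 6. Conclusion

For accelerated value iteration of degree $d$, the ergodicity coefficient $1/(2^d-1)$ separates two regimes. Below it, MDPs and stochastic games converge globally, with the same admissible discount factors as affine problems and, for MDPs and finite games, the same worst-case rate to first order. Above it, the spectral condition on all policies does not ensure convergence, and convergence is undecidable.

Two questions remain. Theorem 5.1 concerns a given reward vector and a given initial vector, in exact arithmetic, and we do not know whether convergence for *all* rewards is decidable. Our convergence theorems also do not cover the direct application of the scheme to slowly mixing problems with additional structure, such as the discretized Hamilton–Jacobi–Bellman equations of [1, §5.2].
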